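# The Running Time of Oracle-Efficient Online Learning with Small-Loss Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-efficient online learners avoid enumerating a large action set by calling an offline optimizer. The standard ones give the optimizer the whole history in every round, so $T$ rounds take time of order $T^2$. This includes the algorithm of Wang, Hu, Muthukumar and Abernethy (2022), which has small-loss regret when the problem admits an approximable and implementable perturbation matrix. We determine how far this running time can be reduced. Against an adaptive adversary, it essentially cannot be: every learner with comparable regret needs $\widetilde\Omega(T)$ oracle calls, each on $\widetilde\Omega(T)$ examples. This holds even with a binary matrix, binary losses and an almost perfect best action. Against an oblivious adversary, the lower bound drops to $\widetilde\Omega(T)$, and we match it. Under the form of approximability satisfied by all the auction applications of Wang et al., our algorithm attains their regret bound, up to a constant factor, in total time nearly linear in $T$.

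## 1 Introduction

In each of $T$ rounds, a learner chooses an expert $x_t$ from a set $\mathcal X$ of size $K$, sees an outcome $y_t\in\mathcal Y$, and pays $f(x_t,y_t)\in[0,1]$. Its regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T f(x_t,y_t)-L_T^*\Big],\qquad L_T^*=\min_{x\in\mathcal X}\sum_{t=1}^T f(x,y_t).$$
When $K$ is too large for enumeration, the learner relies on an *offline oracle*. Given a dataset $\mathcal S$ of real-weighted outcomes, the oracle returns
$$\operatorname*{argmin}_{x\in\mathcal X}\sum_{(w,y)\in\mathcal S}w\,f(x,y).$$

The oracle alone does not make the problem tractable (Hazan and Koren, 2016). It suffices when the problem has a suitable *perturbation translation matrix* (PTM), through the generalized follow-the-perturbed-leader algorithm (GFTPL) of Dudík et al. (2020). Wang et al. (2022) introduced a condition on the PTM, called approximability, under which the regret scales with $\sqrt{L_T^*}$ in place of $\sqrt T$.

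These papers charge each oracle call for the length of its input. The per-round complexity in Theorem 2 of Wang et al. is $O(T+NM)$, where $N$ and $M$ describe the PTM. The total is quadratic in $T$, even when $L_T^*=0$. Exponential weights, in contrast, takes time linear in $T$. We ask whether the quadratic cost is necessary, and obtain three results.

- **Lower bounds.** Consider any learner with regret $\sqrt{\Lambda L_T^*}+\Lambda$. Against an adaptive adversary it needs total oracle input $\Omega(T^2/\Lambda)$. The bound remains quadratic in $T$ when outcomes have $O(\log T)$-bit names. Against IID outcomes it needs a single call of length $\Omega(T/\Lambda)$. The same bounds hold for learners with worst-case regret $\sqrt{\Lambda T}$.
- **A near-linear-time algorithm.** Against an oblivious adversary, and under a strong form of approximability, we obtain the regret bound of Wang et al. in time $T\log T$ times a polynomial in the parameters of the PTM.
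- **The full trade-off.** Let $\tau=T(L+R)/R^2$. Under the same condition, regret $R$ on sequences with $L_T^*\le L$ costs $\tau$ against oblivious adversaries and $T\tau$ against adaptive ones. Both rates are tight up to $\log T$ and a polynomial in the PTM parameters, for $R$ above a constant multiple of the small-loss bound.

## 2 Related Work

### 2.1 Oracle-efficient online learning

The perturbed-leader algorithms of Syrgkanis et al. (2016), Dudík et al. (2020), Wang et al. (2022) and Block and Shetty (2025) all optimize over the full history in each round. Block and Shetty improve the small-loss regret for separated classes, still with $T$ calls of length of order $T$.

Earlier lower bounds concern the size of the class or the number of calls. Hazan and Koren (2016) prove an $\widetilde\Omega(\sqrt K)$ time bound for problems with no assumed PTM. For classification, Attias et al. (2026) show that $Q=o(\sqrt T)$ calls force regret $\Omega(T/Q)$. Wu (2026) shows that polynomially many calls cannot recover the halving bound in transductive learning. To our knowledge, neither a quadratic lower bound nor a near-linear upper bound was known for problems with a PTM.

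Planting good experts at random locations goes back to Hazan and Koren. Comparing a run with one in which the hidden part is removed is also standard; see, for example, Wu (2026).

### 2.2 Learning with limited resources

Our algorithm keeps small pools of experts on nested time scales. This design comes from work on memory-bounded experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023), where oblivious and adaptive adversaries also behave differently. With small pools, those algorithms have regret polynomial in $K$.

Our Lemma 2 is a finite-step relative of the differential consistency of Abernethy et al. (2015). Its proof uses the noise-shifting argument of Wang et al. The subsampling in Section 5 is that of label-efficient prediction (Cesa-Bianchi et al., 2005).

## 3 Lower Bounds on the Oracle Cost

**Preliminaries.** An *oblivious* adversary fixes the outcomes in advance. An *adaptive* one may choose $y_t$ using $x_1,\dots,x_{t-1}$.

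The learner knows $\mathcal X$, $\mathcal Y$, $T$, and the parameters and implementing datasets of the PTM. It accesses $f$ in two ways:

- evaluating $f(x,y)$ costs $1$;
- calling the oracle on a nonempty dataset $\mathcal S$ costs $|\mathcal S|$.

Any outcomes and any real weights may be used. The *cost* of a run is the sum of these charges. Other computation is free in the lower bounds. The oracle keeps no state between calls.

A PTM is a matrix $\Gamma\in[0,1]^{K\times N}$ with rows $\Gamma^{(x)}$. It is *implementable with complexity $M$* if each column equals, up to an additive constant, the weighted loss on a dataset of size at most $M$. It is *$\gamma$-approximable* if for all $x,y$ there is an $s$ with $\|s\|_1\le\gamma$ and
$$\langle\Gamma^{(x)}-\Gamma^{(x')},s\rangle\ge f(x,y)-f(x',y)\qquad\text{for all }x'.$$
The following sufficient condition appears in Appendix B.1 of Wang et al.

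**Definition 1 (strong approximability).** $\Gamma$ is *strongly $\gamma$-approximable* if for every $x$ there is an $s^{(x)}$ with $\|s^{(x)}\|_1\le\gamma$ and $\langle\Gamma^{(x)}-\Gamma^{(x')},s^{(x)}\rangle\ge1$ for all $x'\ne x$.

A *cube instance* has $\mathcal X=\{0,1\}^N$ and includes outcomes $i\in[N]$ with $f(x,i)=x_i$. Its PTM is $\Gamma^{(x)}=x$. This matrix is implementable with complexity $1$, and strongly $N$-approximable with $s^{(x)}=2x-\mathbf 1$. It is also $1$-admissible in the sense of Dudík et al.

**The hard instance.** Fix $N\ge80$, $0\le L\le T/4$ and $1\le R\le T/64$. Put
$$K=2^N,\quad Q=K^{1/16},\quad \mu=\frac LT,\quad \epsilon=\frac{16R}T,\quad \tau=\frac{T(L+R)}{R^2},\quad c=\frac1{5000}.$$
Each expert is independently *good* with probability $\theta=K^{-3/4}$, and *bad* otherwise. Given these types, draw independent bits $Z_{x,u}$ for $x\in\mathcal X$ and *columns* $u\in[K]$. The bit has mean $\mu$ if $x$ is good and mean $\mu+\epsilon$ if $x$ is bad.

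Besides $[N]$, the outcomes are pairs $(u,B)$ with $B\subseteq\mathcal X$, and
$$f(x,(u,B))=\max\{Z_{x,u},\ \mathbb I[x\in B]\}.$$
The oracle breaks ties lexicographically.

Let $G_t$ be the set of good experts among $x_1,\dots,x_{t-1}$. We consider three ways to choose $y_t=(u_t,B_t)$.

- **(a) IID.** Draw $u_t$ uniformly and set $B_t=\emptyset$.
- **(b) Adaptive.** Draw $u_t$ uniformly and set $B_t=G_t$.
- **(c) Adaptive, with short outcomes.** Draw two uniform columns. Let $u_t$ be the one with larger $\sum_{x\in G_t}Z_{x,u}$, taking the first in a tie. Let $B_t$ consist of one uniformly random member of $G_t$, or be empty if $G_t$ is empty.

In (a) and (c) we restrict $\mathcal Y$ to $|B|\le1$, so every outcome has an $O(N)$-bit name.

A *step* is an evaluation, an oracle call or a play. Each step *touches* one expert: the one evaluated, returned or played. A call is *long* if its dataset has more than $cN\tau$ pairs. The next lemma says that each good expert requires a long call of its own, whatever earlier long calls have revealed.

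**Lemma 1.** Suppose the learner's cost never exceeds $Q-T$. Against each of the three adversaries, with probability at least $3/4$, every good expert that is touched is first touched by a long call.

Playing a bad expert adds $\epsilon$ to the expected loss. The adaptive adversaries make reusing a good expert equally expensive. This gives our main lower bound, in which expectations include the draw of the instance.

**Theorem 1.** Suppose the learner's cost never exceeds $Q-T$. Against each of the three adversaries, $\mathbb E L_T^*\le L+1$. If $R_T\le R$, then with probability at least $1/2$ the learner makes more than $\kappa$ calls of length greater than $cN\tau$, where
$$\kappa=0\ \text{ in (a)},\qquad \kappa=T/2\ \text{ in (b)},\qquad \kappa=\min\{c\tau,\,T/2\}\ \text{ in (c)}.$$

**Corollary 1.** Let $N=\lceil48\log_2T\rceil$ and $1\le\Lambda\le T/4096$. Suppose a learner guarantees $R_T\le\sqrt{\Lambda\,\mathbb EL_T^*}+\Lambda$ on all cube instances with binary losses. Then its worst-case cost is:

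- $\Omega(NT/\Lambda)$, if the guarantee covers IID outcomes;
- $\Omega(NT^2/\Lambda)$, if it covers adaptive adversaries;
- $\Omega(NT^2/\Lambda^2)$, if it covers adaptive adversaries with $O(\log T)$-bit outcomes.

The same bounds hold for the guarantee $R_T\le\sqrt{\Lambda T}$.

The proofs are in Appendix A.

**Comparison to Wang et al. (2022).** On cube instances their Theorem 1 gives $\Lambda=O(N^2)$. Redrawing the noise in each round extends that bound to adaptive adversaries at no extra cost (Hutter and Poland, 2005). The algorithm then makes $O(T)$ calls of length $O(T)$. By Theorem 1, any learner with this regret and within the budget needs $\Omega(T)$ calls of length $\Omega(T/N)$. Their running time is therefore optimal against adaptive adversaries up to a factor $O(\log T)$.

## 4 The Small-Loss Bound in Near-Linear Time

We now show that the much smaller bound for oblivious adversaries is also attainable. Throughout, $K,T\ge2$, and $\Gamma$ is strongly $\gamma$-approximable and implementable with complexity $M$.

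### 4.1 Algorithm and regret

Let $\alpha$ have $N$ independent standard Laplace coordinates. For $\beta>0$ and a cumulative loss vector $C\in\mathbb R^{\mathcal X}$, define
$$\Phi_\beta(C)=\mathbb E\min_x\Big\{C_x+\frac{2\gamma}\beta\langle\Gamma^{(x)},\alpha\rangle\Big\}.$$
Let $p_\beta(C)$ be the law of the minimizer, which is almost surely unique because the rows of $\Gamma$ are distinct. This is the GFTPL distribution. If $C$ is the loss over $t$ rounds, one sample takes one oracle call of length at most $t+NM$.

Fix an integer
$$D\ge\max\Big\{2\gamma\,\mathbb E\max_x\langle\Gamma^{(x)},\alpha\rangle,\ \ln K\Big\}.$$
The standard moment-generating-function bound (Wang et al., Appendix A.3) allows $D=O(\gamma\max\{\ln K,\sqrt{N\ln K}\})$. Since $\alpha$ is symmetric,
$$\Phi_\beta(C)-\Phi_\beta(0)\le\min_xC_x+D/\beta.\tag{1}$$

Write $\operatorname{mix}_\beta(p,\ell)=-\frac1\beta\ln\mathbb E_{x\sim p}\,e^{-\beta\ell_x}$ for the mix loss.

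**Lemma 2.** For all $C,\ell\in\mathbb R^{\mathcal X}$,
$$\operatorname{mix}_\beta(p_\beta(C),\ell)\le\Phi_\beta(C+\ell)-\Phi_\beta(C).$$

Here $\ell$ may be arbitrarily large, so it can be the loss of a long block of rounds. Within such a block, GFTPL can be replaced by Hedge (exponential weights) with prior $p_\beta(C)$.

We can afford only a few samples from this prior, and they may miss a rare expert that does very well. The next lemma shows that adding one near-optimal competitor compensates for this.

**Lemma 3.** If $W_1,\dots,W_n$ are IID with values in $(0,w]$, then
$$\mathbb E\ln\frac{W_1+\dots+W_n+w}{n+1}\ge\ln\mathbb EW_1.$$

The extra competitor only needs regret $1/\beta$ on the block. A recursive copy of the algorithm achieves this if the block is a $1/(200D^2)$ fraction of the horizon. Each level of the recursion therefore rereads its history only $\operatorname{poly}(D)$ times.

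To obtain a small-loss bound, we measure the horizon in *ticks*, which are intervals of rounds defined by an auxiliary learner.

> **Algorithm 1: Clock**
>
> 1. Divide the ticks into consecutive groups of $10D$.
> 2. At the start of a tick, draw $z\sim p_1(C)$, where $C$ is the loss accumulated since the current group began.
> 3. Recommend $z$ until its loss within the tick reaches $1$. The tick ends with that round, or with round $T$.

The clock loses at most $2$ per tick.

**Lemma 4.** For a fixed outcome sequence, the number $J$ of ticks satisfies $\mathbb EJ\le5(L_T^*+2D)$.

> **Algorithm 2: $\mathsf{Pool}(m)$, run on at most $m$ consecutive ticks**
>
> 1. If $m\le4D$, follow the clock.
> 2. Otherwise set $\beta=\sqrt{D/m}$, $k=200D^2$ and $n=400D$. Cut the ticks into blocks of $m'=\lceil m/k\rceil$.
> 3. At the start of each block, draw $X_1,\dots,X_n$ independently from $p_\beta(C)$, where $C$ is the loss accumulated since this copy began. Start an independent copy of $\mathsf{Pool}(m')$, called the *helper*.
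> 4. During the block, run Hedge with rate $\beta$ on $X_1,\dots,X_n$ and the helper, with prior proportional to $(1,\dots,1,3)$. Its actions, over all blocks, form the *inner learner*.
> 5. Play according to a second Hedge, with rate $\beta$ and uniform prior, on the inner learner and the clock. This Hedge is not restarted between blocks.

The full algorithm runs one clock throughout. It runs $\mathsf{Pool}(1),\mathsf{Pool}(2),\mathsf{Pool}(4),\dots$ on consecutive stretches of $1,2,4,\dots$ ticks. It does not need to know $T$ or $L_T^*$.

**Theorem 2.** For every fixed outcome sequence, the full algorithm satisfies
$$R_T\le80\sqrt{D(L_T^*+2D)}.$$
Its cost is always $O\big((D^3+DNM)\,T\log T\big)$. Its expected number of oracle calls is $O\big(D(L_T^*+D)\log T\big)$.

The proofs are in Appendix B. Up to a constant factor, the regret is no larger than the bound in Theorem 1 of Wang et al. under its best tuning. The amortized cost per round falls from linear in $T$ to logarithmic in $T$. Amortization cannot be avoided, because Theorem 1(a) forces at least one long call.

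### 4.2 Applications

Wang et al. verify Definition 1 for every binary PTM with distinct rows, and for their level-auction PTM (their Appendices B.1 and B.3). Theorem 2 therefore covers all of their auction problems:

- VCG with bidder-specific reserves;
- envy-free item pricing;
- multi-unit welfare maximization;
- simultaneous second-price auctions;
- level auctions.

Their other two applications have a small outcome set. There, merging repeated outcomes already keeps every call short.

## 5 Trading Regret for Time

If larger regret is acceptable, discarding most rounds at random matches Theorem 1(a) and (b).

**Theorem 3.** Let $\Gamma$ be as in Section 4. Let $L\ge0$ and $1\le R\le T$ satisfy $R^2\ge2^{14}D(L+R)$, and put $\tau=T(L+R)/R^2$. There are learners with $R_T\le R$ whenever $\mathbb EL_T^*\le L+1$, and with expected cost

- $O\big((D^4+D^2NM)\,\tau\log T\big)$ against oblivious adversaries;
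- $O\big(T(D\tau+NM)\big)$ against adaptive adversaries.

The proof is in Appendix C. On cube instances we can take $D=N^2$ and $M=1$. With $N$ as in Corollary 1, and in the range common to Theorems 1 and 3, the optimal costs are thus $\tau$ and $T\tau$ up to powers of $\log T$.

## 6 Conclusion

The quadratic running time of small-loss GFTPL is necessary against adaptive adversaries. Under strong approximability it can be made nearly linear against oblivious ones, and no smaller.

Our lower bounds apply to plain approximability as well, but Theorem 2 does not. Lemma 2 can fail there: take $\Gamma=(0,\frac12,1)^\top$, $C=0$ and $\ell=(1,0,1)$. The oblivious cost under plain approximability remains open between $T$ and $T^2$. We have also not optimized the polynomial dependence on $D$.

## A Omitted Proofs from Section 3

Write $\nu=\mu+\epsilon$. The choice of parameters gives
$$\nu\le\frac12,\qquad \frac\nu{\epsilon^2}=\frac{T(L+16R)}{256R^2}\ge\frac\tau{256}.\tag{2}$$
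The budget implies that $T\le Q$ and that a run has at most $Q$ steps. In particular, a run touches at most $Q$ experts.

### A.1 Proof of Lemma 1

For an expert $x$, define the *$x$-deleted run* as follows. It uses the same instance and random choices as the real run, but the oracle minimizes over $\mathcal X\setminus\{x\}$. It stops as soon as the learner asks to evaluate or play $x$, and in any case after at most $Q$ steps.

Each adversary reads only the types and bits of experts already played. Hence the $x$-deleted run is independent of the type of $x$ and of its row $Z_x=(Z_{x,u})_u$.

For step $j$ of the $x$-deleted run, let $A_{x,j}\subseteq\{0,1\}^K$ be the set of rows with which that step would touch $x$:

- For an oracle call, these are the rows with which $x$ would beat the returned expert, including by tie-breaking.
- For an evaluation or a play, the set is everything if the step names $x$, and is empty otherwise.
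- If there is no step $j$, the set is empty.

By induction on the steps, the real and deleted runs agree until the first $j$ with $Z_x\in A_{x,j}$. That step is the first to touch $x$ in the real run. If there is no such $j$, the runs coincide and $x$ is never touched.

Let $P_{\rm good}$ and $P_{\rm bad}$ be the two laws of a row. For each fixed $j$, independence gives
$$(1-\theta)\sum_x\mathbb E\,P_{\rm bad}(A_{x,j})\le\sum_x\mathbb P[Z_x\in A_{x,j}]\le\sum_x\mathbb P[x\text{ is touched}]\le Q.\tag{3}$$

Suppose step $j$ of the deleted run is not a long call. Then $A_{x,j}$ depends on at most $cN\tau$ coordinates. On one coordinate, the likelihood ratio of $P_{\rm good}$ to $P_{\rm bad}$ has second moment
$$1+\frac{\epsilon^2}{\nu(1-\nu)}\le e^{2\epsilon^2/\nu}$$
under $P_{\rm bad}$. By Cauchy–Schwarz, (2), and $256c\le(\ln2)/8$,
$$P_{\rm good}(A_{x,j})\le e^{cN\tau\epsilon^2/\nu}\sqrt{P_{\rm bad}(A_{x,j})}\le K^{1/8}\sqrt{P_{\rm bad}(A_{x,j})}.$$

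The expected number of good experts first touched by a step other than a long call is therefore at most
$$\sum_{j\le Q}\sum_x\theta K^{1/8}\,\mathbb E\sqrt{P_{\rm bad}(A_{x,j})}\ \le\ Q\,\theta K^{1/8}\sqrt{2QK}\ =\ \sqrt2\,K^{-1/32}\ \le\ \frac14.$$
The first inequality uses Cauchy–Schwarz and (3), and the last uses $N\ge80$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

**The best expert.** Condition on the types, and let $g$ be the number of good experts. Suppose a good $x$ is never touched. Then $x$ lies in no $B_t$, and the columns $u_t$ are those of the $x$-deleted run, which is independent of $Z_x$. Thus
$$\mathbb E\Big[\mathbb I[x\text{ untouched}]\sum_tf(x,y_t)\ \Big|\ \text{types}\Big]\le\mu T.$$
At most $Q$ experts are touched, and each loses at most $T$. Averaging over the good experts gives
$$\mathbb E[L_T^*\mid\text{types}]\le\mu T+\frac{2TQ}{g+1}.$$
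This also holds trivially when $g=0$. Since $g$ is binomial, $\mathbb E[1/(g+1)]\le1/(\theta K)=K^{-1/4}$. Hence
$$\mathbb EL_T^*\le L+2K^{-1/8}\le L+\tfrac12.\tag{4}$$

**One round of the learner.** Call round $t$ *costly* if $x_t$ is bad, or if $x_t\in G_t$ and $|G_t|\le\kappa$.

Say a column is *seen* once it has appeared in an evaluation or a call, or has been drawn by the adversary. At the moment $x_t$ is chosen, condition on the types, the learner's randomness, the adversary's earlier draws, and the full contents of all seen columns. This determines $x_t$ and $G_t$. The unseen columns remain independent, with their original law given the types.

At most $2Q$ columns have been seen. So, except with probability at most $5Q/K$, the columns drawn in round $t$ are unseen and distinct. We claim that on this event the conditional expected loss is at least
$$\mu+\epsilon\,\mathbb I[t\text{ is costly}].\tag{5}$$

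If $x_t\notin G_t$, the choice of $u_t$ does not depend on the bits of $x_t$ in the drawn columns. The expected loss is then $\mu$ or $\mu+\epsilon$ according to the type of $x_t$, and (5) holds.

Now let $x_t\in G_t$ and $s=|G_t|\ge1$. In (a) the round is not costly and the expected loss is $\mu$. In (b) the loss is $1$. It remains to treat (c).

Let $u,u'$ be the two columns, and put $V=\sum_{x\in G_t}(Z_{x,u}-Z_{x,u'})$. The chosen column has expected total $s\mu+\mathbb E|V|/2$ on $G_t$. By symmetry among the members of $G_t$,
$$\mathbb EZ_{x_t,u_t}=\mu+\frac{\mathbb E|V|}{2s}.$$
Independently, $x_t\in B_t$ with probability $1/s$. So the expected loss exceeds $\mu$ by at least
$$\Delta=\max\Big\{\frac{1-\mu}s,\ \frac{\mathbb E|V|}{2s}\Big\}.$$

Suppose $s\mu\ge1$. Then $v:=\mathbb EV^2=2s\mu(1-\mu)\ge s\mu\ge1$, and $\mathbb EV^4\le v+3v^2\le4v^2$. Hölder's inequality gives
$$\mathbb E|V|\ge\frac{v^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac{\sqrt{s\mu}}2.$$
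If instead $s\mu<1$, then $1/s\ge\sqrt{\mu/s}$. In both cases
$$\Delta\ge\max\Big\{\frac1{2s},\ \frac14\sqrt{\frac\mu s}\Big\}.$$
In a costly round, (2) and $256c\le1/18$ give
$$s\le c\tau\le\frac1{18}\Big(\frac1\epsilon+\frac\mu{\epsilon^2}\Big)\le\max\Big\{\frac1{2\epsilon},\ \frac\mu{16\epsilon^2}\Big\}.$$
Hence $\Delta\ge\epsilon$, which proves (5).

**Summing over rounds.** Let $\mathcal E$ be the event $|G_{T+1}|\le\kappa$. On $\mathcal E$, every round is costly except those in which a good expert is played for the first time. There are at most $\kappa\le T/2$ such rounds. By (4), (5) and $5QT/K\le1/2$,
$$R\ge R_T\ge\frac{\epsilon T}2\,\mathbb P[\mathcal E]-1=8R\,\mathbb P[\mathcal E]-1.$$
As $R\ge1$, this gives $\mathbb P[\mathcal E]\le1/4$.

Combining this with Lemma 1, with probability at least $1/2$ the learner plays more than $\kappa$ distinct good experts, and each was first touched by a long call. A call returns only one expert, so there are more than $\kappa$ long calls. ∎

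### A.3 Proof of Corollary 1

Here $Q\ge T^3$. If the cost can exceed $Q-T$, all the claimed bounds hold. Otherwise Theorem 1 applies.

For the small-loss guarantee, take $L=0$ and $R=2\Lambda$, so that $\tau=T/(2\Lambda)$. Averaging the guarantee over the instance and using Jensen's inequality gives $R_T\le\sqrt\Lambda+\Lambda\le R$.

For the worst-case guarantee, take $L=T/4$ and $R=\sqrt{\Lambda T}$, so that $\tau\ge T/(4\Lambda)$.

In both cases, with probability at least $1/2$ the cost is at least $\max\{1,\kappa\}\,cN\tau$. The three values of $\kappa$ give the three bounds. ∎

## B Omitted Proofs from Section 4

We first recall the analysis of Hedge. For $a\in[0,1]$ we have $e^{-\beta a}\le1-(1-e^{-\beta})a$, and $1-e^{-\beta}\ge\beta/(1+\beta)$. So for losses in $[0,1]$,
$$\mathbb E_{x\sim p}\,\ell_x\le(1+\beta)\operatorname{mix}_\beta(p,\ell).\tag{6}$$
The per-round mix losses of Hedge telescope. With prior $\pi$ and vector of total losses $\ell$, its expected total loss is therefore at most
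$$(1+\beta)\operatorname{mix}_\beta(\pi,\ell).\tag{7}$$

### B.1 Proof of Lemma 2

Put $p=p_\beta(C)$ and
$$v_x=C_x+\frac{2\gamma}\beta\langle\Gamma^{(x)},\alpha\rangle,\qquad g_x=\min_{x'\ne x}v_{x'}-v_x,\qquad F_x(a)=\mathbb P[g_x>a].$$
Then $F_x(0)=p_x$.

For $h\ge0$, subtracting $\frac{\beta h}{2\gamma}s^{(x)}$ from $\alpha$ increases $g_x$ by at least $h$. It changes the Laplace density by a factor of at most $e^{\beta h/2}$. Hence $F_x(a+h)\ge e^{-\beta h/2}F_x(a)$ for every $a$.

It follows that $F_x(a)\ge p_xe^{-\beta a/2}$ for $a\ge0$, and that the reverse inequality holds for $a\le0$. For either sign of $\ell_x$, we get
$$\mathbb E\big[(g_x)_+-(g_x-2\ell_x)_+\big]=\int_0^{2\ell_x}F_x(a)\,da\ge\frac{2p_x}\beta\big(1-e^{-\beta\ell_x}\big).\tag{8}$$

Next we claim that, for every $\alpha$,
$$\min_x(v_x+\ell_x)-\min_xv_x\ge\frac12\sum_x\big[(g_x)_+-(g_x-2\ell_x)_+\big].\tag{9}$$
Let $i$ minimize $v$ and let $j$ minimize $v+\ell$. The left side is $\ell_j+v_j-v_i$. Since $\sum_x(g_x)_+=g_i$, the right side is at most $\ell_j+(g_i-g_j)/2$. This proves (9) when $i=j$. When $i\ne j$, it follows from $g_i\le v_j-v_i$ and $g_j=v_i-v_j$.

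Taking expectations in (9) and using (8),
$$\Phi_\beta(C+\ell)-\Phi_\beta(C)\ge\frac1\beta\Big(1-\sum_xp_xe^{-\beta\ell_x}\Big).\tag{10}$$
Apply (10) to $\ell-\operatorname{mix}_\beta(p,\ell)\mathbf 1$. The right side becomes zero, and the left side decreases by exactly $\operatorname{mix}_\beta(p,\ell)$. ∎

### B.2 Proof of Lemma 3

Let $S=W_1+\dots+W_n$, and let $W_{n+1}$ be one more independent copy. By exchangeability,
$$\mathbb EW_1\cdot\mathbb E\frac1{S+w}=\mathbb E\frac{W_{n+1}}{S+w}\le\mathbb E\frac{W_{n+1}}{S+W_{n+1}}=\frac1{n+1}.$$
Jensen's inequality then gives
$$\mathbb E\ln\frac{(n+1)\,\mathbb EW_1}{S+w}\le0.\qquad∎$$

### B.3 Proof of Lemma 4

For the analysis, append a round $T+1$ in which every expert loses $1$. Let the last tick extend into this round if its expert has not yet lost $1$.

Condition on the history before a tick that starts by round $T$. Let $t(x)$ be the round in which the tick would end if $x$ were drawn. If $z$ is drawn and $\ell$ is the resulting loss vector of the tick, then $\ell_x\ge1$ whenever $t(x)\le t(z)$. For independent $x,z\sim p_1(C)$, this event has probability at least $1/2$. By (10),
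$$\mathbb E_z\big[\Phi_1(C+\ell)-\Phi_1(C)\big]\ge\tfrac12(1-e^{-1})>0.3.$$
Whether a tick starts is determined by the preceding history. So the expected sum of these increments over all ticks is at least $0.3\,\mathbb EJ$.

Within a group the increments telescope. By (1), they sum to at most $D$ plus the least loss of an expert on that group. These least losses add up to at most $L_T^*+1$, and there are at most $1+J/(10D)$ groups. Therefore
$$0.3\,\mathbb EJ\le L_T^*+1+D+0.1\,\mathbb EJ.$$
The lemma follows because $D\ge1$. ∎

### B.4 Proof of Theorem 2

Fix the outcomes and condition on the clock. All ticks and blocks are then fixed intervals. For an interval $I$, let $L_I^*$ be the least loss of an expert on $I$.

**Claim.** On any interval $I$ of at most $m$ consecutive ticks, $\mathsf{Pool}(m)$ has expected loss at most $L_I^*+10\sqrt{Dm}$.

We use induction on $m$. If $m\le4D$, the loss is at most $2m\le4\sqrt{Dm}$. Now let $m>4D$. Then $\beta<1/2$, $m'\le m/2$, and there are at most $k$ blocks.

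*The helper.* Its expected regret on a block is at most $1/\beta$. Indeed, if $m\le k$, then $m'=1$ and its loss is at most $2\le1/\beta$. Otherwise $m'\le2m/k=m/(100D^2)$, and induction bounds its regret by
$$10\sqrt{Dm'}\le\sqrt{m/D}=1/\beta.$$

*One block.* Let $C$ be the loss vector of the earlier blocks of $I$, and let $\ell$ be that of the current block. Put
$$W_i=e^{-\beta\ell_{X_i}},\qquad S=\sum_{i=1}^nW_i,\qquad w=e^{-\beta\min_x\ell_x}.$$
The helper's loss $H$ is independent of $S$, and $\mathbb EH\le\min_x\ell_x+1/\beta$. The map $h\mapsto\ln(S+3e^{-\beta h})$ is convex and decreasing. Jensen's inequality, $3/e\ge1$ and Lemma 3 give
$$\mathbb E\ln(S+3e^{-\beta H})\ge\mathbb E\ln(S+w)\ge\ln\big((n+1)\,\mathbb EW_1\big).$$
By (7) and Lemma 2, the inner learner's expected loss on the block is at most
$$-\frac{1+\beta}\beta\,\mathbb E\ln\frac{S+3e^{-\beta H}}{n+3}\le(1+\beta)\Big(\Phi_\beta(C+\ell)-\Phi_\beta(C)+\frac2{\beta n}\Big).$$
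Here we used $\ln\frac{n+3}{n+1}\le\frac2n$.

*All blocks.* Sum over the blocks, and use (1) and $2k/n=D$. The inner learner's expected loss $A$ on $I$ satisfies
$$A\le(1+\beta)(L_I^*+2D/\beta).$$
The clock loses at most $2m$ on $I$. Put $a=\min\{A,2m\}$. Considering the cases $L_I^*\ge2m$ and $L_I^*<2m$ separately gives
$$a\le L_I^*+2\beta m+3D/\beta.$$
By (7), the second Hedge has expected loss at most
$$(1+\beta)\Big(a+\frac1\beta\Big)\le L_I^*+4\beta m+\frac{4.5D}\beta=L_I^*+8.5\sqrt{Dm}.$$
This proves the claim.

**Regret.** The top-level copy $\mathsf{Pool}(2^i)$ is started only if $2^i\le J$. The least losses on the stretches add up to at most $L_T^*$. Given the clock, the regret is thus at most
$$\sum_{i:\,2^i\le J}10\sqrt{D2^i}\le35\sqrt{DJ}.$$
Lemma 4 and Jensen's inequality give the stated bound, since $35\sqrt5<80$.

**Cost.** Since $J\le T$ and $m'\le m/2$, the recursion has depth $O(\log T)$. Copies at the same depth occupy disjoint intervals.

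A copy on $I$ has at most $\min\{k,|I|\}$ blocks. It makes $n$ calls per block, each of length at most $|I|+NM$, and $O(n)$ evaluations per round. Its own cost is therefore $O((nk+nNM)|I|)$. Summing over all copies gives $O((D^3+DNM)\,T\log T)$. The clock uses each round in at most $10D$ calls, so it adds only $O((D+NM)T)$. The number of other operations is of the same order as the cost bound.

Finally, each depth has at most $J$ blocks, so there are $O(nJ\log T)$ calls in total. Lemma 4 bounds the expectation of this number. ∎

## C Proof of Theorem 3

Put $q=2^{14}D(L+R)/R^2\le1$, so that $qT=2^{14}D\tau$. After each round, toss an independent coin $\xi_t$ of mean $q$, and *keep* the round if $\xi_t=1$. Let
$$\widetilde L^*=\min_x\sum_t\xi_tf(x,y_t).$$
Since $\xi_t$ is independent of $(x_t,y_t)$,
$$q\,\mathbb E\sum_tf(x_t,y_t)=\mathbb E\sum_t\xi_tf(x_t,y_t).\tag{11}$$

**Oblivious adversaries.** Feed only the kept rounds to the algorithm of Theorem 2, and play its pending action in every round. Given the outcomes and the coins, it runs on a fixed sequence. Also $\mathbb E\widetilde L^*\le q\,\mathbb EL_T^*$. Theorem 2, (11) and Jensen's inequality give
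$$R_T\le80\sqrt{\frac Dq\Big(\mathbb EL_T^*+\frac{2D}q\Big)}\le80\sqrt{\frac{R^2}{2^{14}(L+R)}\cdot2(L+R)}\le R.$$
The expected number of kept rounds is $qT$, which gives the cost bound.

**Adaptive adversaries.** Put $\beta=R/(6(L+R))$. In every round, draw a fresh $x_t\sim p_\beta(C)$, where $C$ is the loss on the rounds kept so far. The expected length of each call is at most $qT+NM$, which gives the cost bound.

Given the past, $x_t$ is independent of $y_t$. Apply (6) and Lemma 2 in each kept round, and then (1). This gives
$$\mathbb E\sum_t\xi_tf(x_t,y_t)\le(1+\beta)\big(\mathbb E\widetilde L^*+D/\beta\big).\tag{12}$$

For $a\in[0,1]$ we have $\mathbb Ee^{\beta\xi_ta}\le e^{\beta(1+\beta)qa}$. Conditioning round by round, for every fixed $x$,
$$\mathbb E\exp\Big(\beta\sum_t\big(\xi_t-(1+\beta)q\big)f(x,y_t)\Big)\le1.$$
Sum over the $K$ experts, keep only the term of the best one, and apply Jensen's inequality. This yields
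$$\mathbb E\widetilde L^*\le(1+\beta)\,q\,\mathbb EL_T^*+\frac{\ln K}\beta.$$
Combining this with (11), (12) and $\ln K\le D$,
$$R_T\le3\beta\,\mathbb EL_T^*+\frac{4D}{q\beta}\le\frac R2+\frac{24R}{2^{14}}\le R.\qquad∎$$
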